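# One Step of Slack: The FDR of Step-Down Benjamini–Hochberg on Weighted Conformal p-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The Benjamini–Hochberg (BH) procedure can exceed its false discovery rate (FDR) level $q$ on weighted conformal p-values. With $n$ calibration points, $m$ test units and weight ratio $B$, Lim (2026) showed that the worst relative excess is of order $\sqrt{Bm/(nq)}$ when this quantity is small. We ask whether the excess is caused by the p-values or by stepping up. We keep the p-values and the critical values, and step down instead. The FDR then has a threshold. It is at most $q$ in finite samples whenever $(B-1)m\le(n+1)q$. A slightly weaker condition suffices, and at small levels it is asymptotically sharp for every $m$: just past it, the worst-case FDR jumps above $q$. However far past the threshold one goes, the FDR on nonrandomised p-values stays below a universal multiple of $q$. Finally, we give a deterministic variant that starts stepping down near BH's cutoff and controls the FDR exactly for all weights. In regular models it loses an expected fraction $O(\nu^{-1}\log\nu)$ of BH's discoveries, where $\nu=\min(n,m)$. The same rate then bounds the excess of BH itself.

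## 1 Introduction

Weighted conformal p-values compare a test score with calibration scores that have been reweighted for covariate shift (Tibshirani et al., 2019; Jin and Candès, 2026). Each one is valid, but they share a calibration set and need not be positively dependent. Lim (2026) proved that BH can exceed its level on them. In his main construction, non-null "decoy" units sit on a BH critical value, and the calibration draw decides whether they are counted. The resulting excess can persist at order $n^{-1/2}$ even when $m$ and $B$ are fixed.

BH stops at the last sorted p-value that lies below its critical value $qk/m$. The linear step-down procedure, which we call SD, stops just before the first one that lies above. Both control the FDR under independence, and both can lose a logarithmic factor under arbitrary dependence. Do they also behave alike on weighted conformal p-values? The answer changes once we step down.

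**Contributions.**

1. *SD is exactly valid below a threshold* (Theorem 3). For $q\le2/3$, its FDR is at most $q$ whenever $(B-1)(m-2q)\le(n+1)q$. The p-values and the level are unchanged.
2. *The threshold is sharp* (Theorem 4). As $n\to\infty$, control fails as soon as $B/n$ exceeds $q/(m-2q)$ by any fixed amount. We prove this for all $m\ge2$ when $q\le0.01$, and for $m=2$ when $q\le1/4$. The worst-case FDR is discontinuous at the threshold.
3. *The inflation is always bounded* (Theorem 5). On nonrandomised p-values, the FDR of SD is at most a universal constant times $q$, for all $n$, $m$ and weights. The same holds for randomised p-values when $B\le n$ and the scores are continuous.
4. *An exact procedure close to BH* (Theorems 6 and 7). A deterministic variant of SD controls the FDR with no condition on the weights. In regular models it recovers all but a fraction $O(\nu^{-1}\log\nu)$ of BH's discoveries.

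**How large is the difference?** Lim exhibits a fixed distribution with $m=8$, $B=2$ and $q=0.1$ for which BH exceeds its level for all large $n$. For these parameters SD is valid under every distribution once $n\ge77$. For $m=100$, $B=2$ and $n=10^5$, his proved correction lowers the BH level from $0.1$ to $0.077$. SD needs no correction there once $n\ge997$.

**Mechanisms and techniques.** SD rejects a unit only if the other units, without its help, carry the procedure up to its p-value. Once rejected, the unit moves each later p-value up one rank, so each faces a critical value larger by $q/m$. This spare step can absorb the effect of exchanging the test point with a calibration point. Theorem 3 says when it does. Above the threshold, exchanging one point is not enough, and we exchange several at once.

**Outline.** Section 2 gives the setting. Section 3 locates the threshold, Section 4 treats the range above it, and Section 5 gives the exact procedure. Section 6 lists open problems. Proofs are in the appendices.

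### 1.1 Related work

**Step-down procedures.** Sarkar (2002) proved FDR control for SD under positive regression dependence. Guo and Rao (2008) studied its logarithmic worst case under arbitrary dependence. Lemma 2 below is a standard identity (Roquain and Villers, 2011; Döhler et al., 2018). Starting at an intermediate rank goes back to Tamhane et al. (1998).

**BH on conformal p-values.** Without weights, BH controls the FDR (Bates et al., 2023; Jin and Candès, 2023). With weights, Jin and Candès (2026) proved asymptotic control, and Lim (2026) gave counterexamples and finite-sample bounds that grow with $Bm/(nq)$. Li and Zhang (2026) determined the worst case of BH when only conditional independence is assumed; it can approach the harmonic bound. Lim's paper is the closest to ours. We borrow his heavy-cell and decoy construction, his comparison of calibration sets that differ in one point, and his device of shifting all p-values by a weight share.

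**Exact procedures under covariate shift.** Weighted conformalized selection (Jin and Candès, 2026) controls the FDR by computing auxiliary p-values and then pruning. When $m$ and $n$ both grow, its proved equivalence to BH concerns the randomised pruning rules. Lee and Ren (2024) note that deterministic pruning can lose substantial power, and they improve it by conditional calibration. Our procedure needs only sorting. Its last step, which abstains on unstable data, follows the propose-test-release idea of Dwork and Lei (2009).

## 2 Setting and two reductions

**Data and p-values.** The calibration points $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from $P$. Each of $m\ge2$ test points $Z_{n+j}$ has law $Q$, where $dQ/dP=w(X)/\bar w$, $\bar w=\mathbb E_Pw$, and $1\le w\le B$. Unit $j$ has a threshold $c_{n+j}$ and is null if $Y_{n+j}\le c_{n+j}$. The score $V(x,y)$ is nondecreasing in $y$. Write
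$$w_i=w(X_i),\qquad V_i=V(Z_i),\qquad \hat V_j=V(X_{n+j},c_{n+j}),\qquad W=\sum_{i\le n}w_i .$$
The weighted conformal p-value is
$$p_j=\frac{\sum_{i\le n}w_i\,\chi_j(V_i)+U_jw_{n+j}}{W+w_{n+j}},\qquad \chi_j(v)=\mathbf 1\{v<\hat V_j\}+U_j\mathbf 1\{v=\hat V_j\}.\tag{1}$$
The *randomised* p-values take $U_j$ uniform on $[0,1]$. The *nonrandomised* ones take $U_j=1$.

Let $H_j=(X_{n+\ell},c_{n+\ell},U_\ell)_{\ell\ne j}$. We assume that $Z_1,\dots,Z_n,Z_{n+j},U_j,H_j$ are mutually independent for each $j$. This holds for i.i.d. test tuples that are independent of the calibration data. Each FDR guarantee in Theorems 3, 5 and 6 is proved one null at a time, so it also covers outlier detection with $m_0$ inliers from $Q$, with an extra factor $m_0/m$.

**Procedures.** Let $q\in(0,1)$, $t_k=qk/m$ and $N(k)=\#\{j:p_j\le t_k\}$. The BH count is the largest $k\le m$ with $N(k)\ge k$. The SD count is the largest $k\le m$ with $N(i)\ge i$ for all $1\le i\le k$. In either case a count $k\ge1$ has $N(k)=k$, and the procedure rejects those $k$ units. A count of zero means no rejections.

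Fix $j$, and let $S$ be the multiset $\{Z_1,\dots,Z_n,Z_{n+j}\}$. For $e\in S$, put $\pi_e=w_e/\sum_{f\in S}w_f$. Let $p_j^*$ be the randomised p-value computed with the true score $V_{n+j}$ in place of $\hat V_j$.

**Lemma 1** (Weighted exchangeability; Tibshirani et al., 2019; Lim, 2026, §2 and Appendix E). *Given $(S,H_j)$, the test point is $e$ with probability $\pi_e$. If it is $e$, then $p_j^*$ is uniform on $[\pi(V<V_e),\pi(V\le V_e)]$. Hence $p_j^*$ is uniform on $[0,1]$ given $(S,H_j)$. If unit $j$ is null, then $p_j\ge p_j^*$.*

Let $x_1\le\dots\le x_{m-1}$ be the other units' p-values, and define, with $k$ ranging over $0,\dots,m-1$,
$$K=\max\{k:x_i\le t_i\ \text{for all } i\le k\},\qquad L=\max\{k:x_i\le t_{i+1}\ \text{for all } i\le k\}.$$

**Lemma 2** (Leaving one unit out). *SD rejects unit $j$ if and only if $p_j\le t_{K+1}$. It then makes $L+1\ge K+1$ rejections.*

*Intuition.* The rejection of $j$ is decided by $K$, but it is charged to the FDR at the rate $1/(L+1)$. The difference between $K$ and $L$ is the spare step.

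## 3 Exact control and its threshold

**Theorem 3** (Exact control). *Suppose that*
$$(B-1)\max\{m-2q,\ q(m-1)\}\le(n+1)q.\tag{2}$$
*Then SD has $\mathrm{FDR}\le q$, with randomised or nonrandomised p-values and any score law.*

For $q\le2/3$ the maximum in (2) equals $m-2q$. For every $q$, the condition $(B-1)m\le(n+1)q$ implies (2). Constant weights satisfy (2) for all $m$ and $n$.

*Intuition.* Moving the test point to a lower score raises any other p-value by at most about $(B-1)/n$. If that is less than one grid step, whatever passed before the move still passes after it.

Let $\mathrm{FDR}_n^*(\kappa)$ be the supremum of the FDR of SD, on randomised p-values, over configurations with i.i.d. test tuples and $1\le w\le\kappa n$. Put $\kappa_0=q/(m-2q)$. For $q\le2/3$, Theorem 3 gives $\mathrm{FDR}^*_n(\kappa)\le q$ for all $\kappa\le\kappa_0$.

**Theorem 4** (A jump at the threshold). *Let $\kappa>\kappa_0$.*

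*(i) For every $m\ge2$,*
$$\liminf_{n\to\infty}\mathrm{FDR}_n^*(\kappa)\ge q\Big(1+\frac1{2e^2}-4q\Big).$$
*The right side exceeds $1.02\,q$ when $q\le0.01$.*

*(ii) For $m=2$, with $t=q/2$ and $\mu=t(2-3t)/(1-t)$,*
$$\liminf_{n\to\infty}\mathrm{FDR}_n^*(\kappa)\ge e^{-1}\{t+\mu(1-\mu)\}+(1-e^{-1})(2t-t^2).$$
*The right side exceeds $q$ when $q\le1/4$. At $q=0.1$ it exceeds $1.12\,q$.*

*Intuition.* Put a rare heavy null cell just below the decoys. If the calibration set misses the cell, the decoys lie below $t_1$ and the heavy nulls have p-values that are too small. If it hits the cell, the decoys move up. They escape the spare step exactly when they move past $t_2$, which requires $\kappa>\kappa_0$.

## 4 Above the threshold: a universal bound

The failure in Theorem 4 cannot be compounded indefinitely.

**Theorem 5** (Bounded inflation). *Assume one of the following:*

*(a) the p-values are nonrandomised, with $B=\infty$ allowed;*

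*(b) the p-values are randomised, $B\le n$, and $V(X,Y)$ has no atoms under $P$.*

*Then SD has $\mathrm{FDR}\le102\,q$ for all $n$, $m$ and $q$.*

The constant is crude. The content of the theorem is that it does not depend on $n$, $m$ or the weights.

*Intuition.* A large inflation would require SD to stop where the calibration set has an unusually large gap. Fill that gap with $k$ new points of comparable weight. The filled sample is far more likely than the original. It can also be emptied in this way at only a few scales, because removing heavier points with higher scores cannot help SD pass a lower critical value.

## 5 What a practitioner can run

SD has two drawbacks: (2) fails when $m$ is large, and SD can stop at its first step even though BH makes many discoveries. The following procedure addresses both.

Let $w^+$ and $w^-$ be the largest and smallest of the $n+m$ observed weights, and define
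$$\tilde p_j=\frac{\sum_{i\le n}w_i\mathbf 1\{V_i\le\hat V_j\}+w^+}{W+w^+},\qquad \delta=\frac{w^+-w^-}{W+w^+},\qquad \tilde N(k)=\#\{j:\tilde p_j\le t_k\}.$$

**Anchored step-down.** Fix $\theta\in[0,1]$, for example $\theta=1/2$.

1. Let $R^-$ and $R^+$ be the BH counts of $\tilde p$ and $\tilde p-\delta$. Put $a=\lceil\theta R^-\rceil$ and $b=\lceil\theta R^+\rceil$.
2. If $\tilde N(a)<a$, reject nothing. Otherwise let $R$ be the largest $k\le m$ such that $\tilde N(i)\ge i$ for all $a\le i\le k$.
3. If $R\ge b$, reject the $R$ units with $\tilde p_j\le t_R$. Otherwise reject nothing.

Call the output $\mathcal R_\theta$. The procedure is deterministic, runs in $O((n+m)\log(n+m))$ time, and needs no prior bound on the weights. With constant weights and $\theta=1$ it is BH on the nonrandomised conformal p-values. Let $\mathcal R_{\rm BH}$ be the output of BH on (1), and let
$$\mathrm{Loss}=\frac{|\mathcal R_{\rm BH}\setminus\mathcal R_\theta|}{|\mathcal R_{\rm BH}|\vee1}.$$

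**Theorem 6** (Exact control for all weights). *For every $\theta\in[0,1]$, and with $B=\infty$ allowed, $\mathrm{FDR}(\mathcal R_\theta)\le q$. Moreover $\mathcal R_\theta\subseteq\mathcal R_{\rm BH}$, and*
$$\mathrm{FDR}(\mathcal R_{\rm BH})\le q+\mathbb E\,\mathrm{Loss}.$$

*Intuition.* With a common test weight, the p-values are ordered like the scores, which removes the mechanism of Theorem 4. Step 3 ensures that the output lies beyond the starting point of every neighbouring data set that matters.

Let $F(v)=Q(V\le v)$, and let $G$ be the distribution function of the population p-value $F(\hat V_j)$.

**Theorem 7** (The cost in discoveries). *Suppose that the test tuples are i.i.d., $B<\infty$, $F$ is continuous, $G$ is concave on $[0,1]$, and $qG(s)>s$ for some $s$. Fix $\theta\in(0,1)$. There is a constant $C=C(G,B,q,\theta)$ such that, whenever $\nu=\min(n,m)\ge2$,*
$$\mathbb E\,\mathrm{Loss}\le C\,\frac{\log\nu}{\nu}\qquad\text{and}\qquad\mathrm{FDR}(\mathcal R_{\rm BH})\le q+C\,\frac{\log\nu}{\nu}.$$

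When $m\asymp n$, exact control therefore costs a fraction $O(m^{-1}\log m)$ of the discoveries. In that regime Lim's worst-case bound on the excess of BH does not tend to zero. His decoys create an atom in $G$ away from zero, which concavity excludes.

## 6 Discussion and open problems

Below the threshold (2), the excess of BH disappears when one steps down. Above it the p-values themselves cause an excess, but under the hypotheses of Theorem 5 only a bounded one. Three questions remain.

**The constant.** What is the best constant in Theorem 5? We expect it to be far below 102.

**Larger levels.** We have not proved that (2) is sharp outside the ranges of $q$ in Theorem 4.

**Ties.** Theorem 5 does not cover randomised p-values with score atoms or with $B>n$.

## Appendix A. Proofs for exact control

**Proof of Lemma 2.** Exactly $K$ of the $x_i$ are at most $t_{K+1}$. If $p_j>t_{K+1}$, then $N(K+1)=K$, so SD stops at $K$ and does not reject $j$. Suppose $p_j\le t_{K+1}$. Then $N(i)\ge i$ for $i\le K+1$. For $i\ge K+2$, the inequality $N(i)\ge i$ is equivalent to $x_{i-1}\le t_i$. So the count is $L+1$. ∎

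**Proof of Theorem 3.** Fix $j$ and condition on $(S,H_j)$. For $e\in S$, write $p_\ell(e)$, $K(e)$ and $L(e)$ for the values obtained with calibration set $S\setminus\{e\}$.

*Step 1 (one exchange costs at most one step).* Let $e\ne f$ in $S$ satisfy $V_e\le V_f$. We claim that, for $\ell\neq j$ and $1\le k\le m-1$,
$$p_\ell(f)\le t_k\quad\Longrightarrow\quad p_\ell(e)\le t_{k+1}.\tag{3}$$
Let $A$ and $C$ be the numerator and denominator of (1) when both $e$ and $f$ are removed from $S$. Then $C\ge n$. With $\chi=\chi_\ell(V_e)\ge\chi_\ell(V_f)$,
$$p_\ell(f)=\frac{A+w_e\chi}{C+w_e},\qquad p_\ell(e)\le\frac{A+w_f\chi}{C+w_f}.\tag{4}$$
If $p_\ell(f)\le t_k$, then
$$A+w_f\chi-t_{k+1}(C+w_f)\le-nt_1+w_f(\chi-t_{k+1})-w_e(\chi-t_k).$$
The right side is affine in $\chi\in[0,1]$. At $\chi=1$ it is at most $(B-1)(1-t_2)-(n+1)t_1$. At $\chi=0$ it is at most $(B-1)t_{m-1}-(n+1)t_1$. Both are nonpositive by (2). This proves (3), and hence $L(e)\ge K(f)$.

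*Step 2 (the highest point that can be rejected).* Let
$$\mathcal E=\{e\in S:\pi(V<V_e)<t_{K(e)+1}\}.$$
Among the points of $\mathcal E$ with the largest score, choose $f$ to maximise $K$, and put $r=K(f)+1$.

By Lemmas 1 and 2, if unit $j$ is null and rejected, then almost surely the test point $e$ lies in $\mathcal E$ and $p_j^*\le t_{K(e)+1}$. If $V_e=V_f$, this gives $p_j^*\le t_r$. If $V_e<V_f$, then $p_j^*\le\pi(V<V_f)<t_r$. In both cases SD makes $L(e)+1\ge r$ rejections, by Step 1.

The conditional contribution of unit $j$ to the FDR is therefore at most $\mathbb P(p_j^*\le t_r\mid S,H_j)/r=q/m$. Summing over $j$ completes the proof. ∎

## Appendix B. Proof of the jump

**Proof of Theorem 4.** Put $t=q/m$, so that $\kappa_0=t/(1-2t)$. Choose $\kappa'\in(\kappa_0,\kappa]$. Since $(t+\kappa')/(1+\kappa')>2t$, we can choose $0<g<c<t$ with $(g+\kappa')/(1+\kappa')>2t$.

*Step 1 (the configuration).* Take $V(x,y)=y$.

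- With $P$-probability $1-1/n$, a point is light: $Y=X$ is uniform on $[0,1]$ and $w=1$.
- With probability $1/n$, it is a heavy atom with $Y=g$ and $w=\kappa'n$.

Light test units with $X>1-(1-q)/(m-1)$ are decoys. They have threshold $c$ and are non-null. Every other unit has threshold equal to its outcome and is null.

As $n\to\infty$, the number $J$ of heavy calibration points tends in law to Poisson$(1)$. Given $J$, the empirical law of the light scores tends to the uniform law. The heavy cell has limiting $Q$-mass $\kappa'/(1+\kappa')$. The limiting p-values are
$$\frac{u+\kappa'J\mathbf 1\{u>g\}}{1+\kappa'J}\quad\text{(light, threshold $u$)},\qquad\frac{g+U\kappa'(J+1)}{1+\kappa'(J+1)}\quad\text{(heavy)}.$$
The decoys lie strictly below $t_1$ if $J=0$, and strictly above $t_2$ if $J\ge1$. The null laws have no atoms.

Given the calibration data, test units are i.i.d. So the probabilities of the events used below converge, given $J$, and Fatou's lemma applies to the sum over $J$. After $n\to\infty$, we let $\kappa'\downarrow\kappa_0$ and $g\uparrow t$.

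*Step 2 (null masses).* Let $A_J(s)$ be the resulting probability, given $J$, that a unit is null with p-value at most $s$. The formulas above give
$$A_J(t_1)=t\quad(J\ge0),\qquad A_0(t_k)=t_k+\frac{t(1-t_k)}{1-t}\le(k+1)t\quad(2\le k\le m).$$
For $J\ge1$, they give
$$A_J(t_2)=t+\frac t{1-t}\Big(t+\frac{1-2t}{J+1}\Big)\le t+\frac t{2(1-t)}.$$
By Lemma 2, the FDR given $J$ is $m\,\mathbb E[A_J(t_{K+1})/(L+1)\mid J]$.

*Step 3 (general $m$).* Suppose $J\ge1$. With probability at least $1-(m-1)A_J(t_2)\ge1-3q/2$, none of the other $m-1$ p-values is at most $t_2$. Then $K=L=0$. So the conditional FDR is at least $q(1-3q/2)$.

Suppose $J=0$, and let $d$ be the number of decoys among the other $m-1$ units. Each is a decoy with probability $\beta$, where $1-2q\le(m-1)\beta\le1$. Hence
$$\mathbb P(d=1)=(m-1)\beta(1-\beta)^{m-2}\ge(1-2q)/e.$$
Let $E$ be the event that no null among them has p-value at most $t_{d+2}$. On $E$ we have $K=L=d$. A union bound, with $d'\sim\mathrm{Bin}(m-2,\beta)$, gives
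$$\mathbb P(E^c)\le(m-1)\,\mathbb E A_0(t_{d'+2})\le4q.$$
The quantity $mA_0(t_{d+1})/(d+1)$ is always at least $q$, and is at least $q(3/2-t)$ when $d=1$. So the conditional FDR is at least
$$q\Big[1-4q+\Big(\frac12-t\Big)\Big(\frac{1-2q}e-4q\Big)\Big]\ge q\Big[1+\frac1{2e}-6.6q\Big].$$
Averaging with $\mathbb P(J=0)=1/e$ proves (i).

*Step 4 ($m=2$).* If $J\ge1$, no decoy is rejected, and the FDR is the probability $2t-t^2$ that some p-value is at most $t_1$.

If $J=0$, every p-value is at most $t_2$ in the limit, so $L=1$. The interval $(t_1,t_2]$ has mass $A_0(t_2)-t=\mu$, so $\mathbb P(K=1)=1-\mu$. The FDR is then $t+\mu(1-\mu)$. This proves the bound in (ii).

With $\rho=\mu/t$, the bound exceeds $2t$ exactly when $(\rho-1)/t-\rho^2>e-1$. For $t\le1/8$ we have $13/7\le\rho\le2$, so the left side is at least $20/7>e-1$. At $t=0.05$ the bound is $0.1123\ldots$. ∎

## Appendix C. Proof of the universal bound

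Fix $j$ and condition on $H_j$. For a multiset $D$ of $n$ points, let $W_D$ be its total weight, and let $M_D(v)$ be its weight at scores at most $v$. Under either hypothesis, the p-values almost surely equal
$$p_\ell(D)=\frac{M_D(\hat V_\ell)+U_\ell w_{n+\ell}}{W_D+w_{n+\ell}},$$
evaluated at the calibration set. We use this formula for every $D$. It satisfies
$$p_\ell(D)\le t\le1\quad\Longrightarrow\quad M_D(\hat V_\ell)\le2tW_D.\tag{5}$$
In case (a) this holds because $U_\ell=1$. In case (b) it holds because $w_{n+\ell}\le n\le W_D$.

Let $\tau_D=t_{K(D)+1}$, and let $T_D$ be the integer power of 2 with $\tau_DW_D\le T_D<2\tau_DW_D$. Split the points $z$ with $M_D(V(z))\le T_D$ into classes by weight:

- $\mathcal Z_0(D)$ contains those with $w>T_D$;
- for $i\ge1$, $\mathcal Z_i(D)$ contains those with $2^{-i}T_D<w\le2^{1-i}T_D$.

Put $\Lambda_i=nP(\mathcal Z_i(D))$, and let $N_i$ be the number of points of $D$ in $\mathcal Z_i(D)$. These points of $D$ have total weight at most $T_D$, so
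$$\sum_{i\ge1}2^{-i}N_i\le1.\tag{6}$$

Let $S$ now denote a labelled collection of $n+k$ points. Call a $k$-subset $A\subset S$ *$i$-admissible* if $A\subset\mathcal Z_i(S\setminus A)$. Its *scale* is $T_{S\setminus A}$.

**Lemma 8** (Few scales). *For $k=1$, at most two points are $0$-admissible. For $i\ge1$ and any $k$, the $i$-admissible sets have at most $2(i+1)$ distinct scales.*

*Proof.* Let $A,A',A''$ be disjoint admissible sets, with complements $D,D',D''$ and scales $T,T',T''$. We first show that the following cannot all hold:
$$T''\ge2T,\qquad W_{D''}\le W_D,\qquad \min_{A'}w>2T,\qquad\min_{A''}w>T'.\tag{7}$$

The first two conditions give $\tau_{D''}>\tau_D$. So at least $K(D)+1$ other units have $p_\ell(D'')\le\tau_D$, while only $K(D)$ have $p_\ell(D)\le\tau_D$. Choose $\ell$ with
$$p_\ell(D'')\le\tau_D<p_\ell(D),$$
and choose any $a'\in A'$.

By (5), $M_{D''}(\hat V_\ell)\le2T<w_{a'}$. Since $a'\in D''$, this forces $\hat V_\ell<V_{a'}$. Each $a''\in A''$ lies in $D'$ and has weight greater than $T'\ge M_{D'}(V_{a'})$, so $V_{a''}>V_{a'}$.

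Thus no point of $A''$ has score at most $\hat V_\ell$, and $M_D(\hat V_\ell)\le M_{D''}(\hat V_\ell)$. Together with $W_D\ge W_{D''}$, this gives $p_\ell(D)\le p_\ell(D'')$, a contradiction.

Now let $i\ge1$. If there were more than $2(i+1)$ scales, three of them would satisfy $T'\ge2^{i+1}T$ and $T''\ge2^{i+1}T'$. The corresponding sets have disjoint, increasing weight ranges and satisfy (7).

Finally, let $a\ne a'$ be $0$-admissible points with scales $T\le T'$. Since $w_{a'}>T$, admissibility of $a$ forces $V_{a'}>V_a$. Admissibility of $a'$ then gives
$$T<w_a\le T'<w_{a'},$$
and in particular $T'\ge2T$. Three such points, ordered by scale, would satisfy (7). ∎

**Proof of Theorem 5.** Define the tilted expectation $\mathbb E^*\xi=\mathbb E[W_D\xi]/(n\bar w)$. It is an expectation under a probability measure.

*Step 1 (reduction to the classes).* If unit $j$ is null, then
$$p_j\ge\frac{M_D(V)+Uw}{W_D+w},$$
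where $(V,w)$ are its true score and weight, and $U$ is an independent uniform variable. If the right side is at most $\tau_D$, then either $U\le2\tau_D$ or $M_D(V)+Uw/2\le\tau_DW_D$. Changing measure from $Q$ to $P$ gives
$$\frac{\mathbb P(j\text{ null},\,p_j\le\tau_D\mid D)}{\tau_D}\le2+\frac{W_D}{\bar w}\,\mathbb E_P\Big[\mathbf 1\{M_D(V)\le T_D\}\min\Big\{\frac w{\tau_DW_D},2\Big\}\Big].$$
By Lemma 2, the contribution of unit $j$ to the FDR is therefore at most
$$\frac qm\Big(2+2\,\mathbb E^*\Lambda_0+4\,\mathbb E^*\sum_{i\ge1}2^{-i}\Lambda_i\Big).\tag{8}$$

*Step 2 (exchanging $k$ points).* For any function $h\ge0$ of the multiset $D$,
$$\mathbb E^*[\Lambda_i^k\,h(D)]\le\sup_S\ k!\sum_{A\ i\text{-admissible}}h(S\setminus A).\tag{9}$$
To see this, note that $(\Lambda_i/n)^k$ is the probability that $k$ new i.i.d. points from $P$ all fall in $\mathcal Z_i(D)$. The $n+k$ points are exchangeable, so the left side of (9) equals
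$$\frac{n^{k-1}\,n!}{\bar w\,(n+k)!}\ \mathbb E\Big[k!\sum_{A\ i\text{-admissible}}W_{S\setminus A}\,h(S\setminus A)\Big].$$
Now use $W_{S\setminus A}\le W_S$, $\mathbb EW_S=(n+k)\bar w$, and $n^{k-1}n!\le(n+k-1)!$.

Taking $k=1$ and $h=1$ in (9), Lemma 8 gives $\mathbb E^*\Lambda_0\le2$.

*Step 3 (the lighter classes).* For $i\ge1$, put $k=i+1$, $h=(N_i+k)^{-k}$ and $\xi_i=\Lambda_i/(N_i+k)$. Fix $S$ and a scale $T$. List the points of $S$ with weights in $(2^{-i}T,2^{1-i}T]$ in nondecreasing order of score.

Suppose an admissible set $A$ of scale $T$ has its last point at position $r$. The $r-k$ earlier points outside $A$ are counted by $N_i(S\setminus A)$. Hence $r\le N_i+k\le2^i+k$, by (6). There are at most $\binom{r-1}{k-1}$ such sets. So this scale contributes to the right side of (9) at most
$$\sum_{r=k}^{2^i+k}k!\binom{r-1}{k-1}r^{-k}\le k\sum_{r=k}^{2^i+k}\frac1r\le k\log\frac{2^i+i+1}{i}\le k^2.$$
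There are at most $2k$ scales by Lemma 8. Therefore $\mathbb E^*\xi_i^k\le2k^3$.

*Step 4 (summing).* For $k\ge2$ and $x\ge0$, maximising $(x-4)/x^k$ shows that $(x-4)_+\le x^k/(2k\,4^{k-1})$. Thus
$$\mathbb E^*\sup_{i\ge1}\xi_i\le4+\sum_{k\ge2}k^24^{1-k}=4+\frac{53}{27}<6.$$
By (6),
$$\sum_{i\ge1}2^{-i}\Lambda_i\le\sup_{i\geq1}\xi_i\cdot\sum_{i\ge1}2^{-i}(N_i+i+1)\le4\sup_{i\ge1}\xi_i.$$
So (8) is at most $(2+4+96)q/m$. Sum over $j$. ∎

## Appendix D. Proofs for anchored step-down

Whenever the procedure rejects anything, it has $\tilde N(R)=R$ and $R\le R^-\le R^+$. We also use a standard property of BH: lowering the p-value of a rejected unit leaves the count unchanged.

**Proof of Theorem 6.** Fix $j$.

*Step 1 (true scores).* If unit $j$ is null, replacing $\hat V_j$ by its true score can only lower $\tilde p_j$, and it changes no other p-value. If $j$ was rejected, this leaves $R^-$, $R^+$, $R$ and the output unchanged. So it suffices to bound the contribution of $j$ when its true score is used.

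Condition on $(S,H_j)$, with $S$ as in Section 2. This fixes $w^+$ and $w^-$. Write an argument $e$ for the quantities obtained when the test point is $e\in S$. Let $\mathcal E$ be the set of $e$ for which $j$ is rejected, and assume it is nonempty.

Choose $f\in\mathcal E$ with the largest score. Let $r$ be the smallest integer $k\ge a(f)$ with $\tilde p_j(f)\le t_k$. Then $1\le r\le R(f)$. Since $w^+\ge w_f$,
$$\pi(\mathcal E)\le\pi(V\le V_f)\le\tilde p_j(f)\le t_r.$$
By Lemma 1, it remains to prove $R(e)\ge r$ for every $e\in\mathcal E\setminus\{f\}$. The contribution of $j$ is then at most $t_r/r=q/m$.

*Step 2 (the output passes the start for $f$).* For $\ell\ne j$, formula (4) holds for $\tilde p_\ell$, with $\chi=\mathbf 1\{V_e\le\hat V_\ell\}$, $0\le A\le C$, and $C+w_f=W(e)+w^+$. Hence
$$\tilde p_\ell(e)-\tilde p_\ell(f)\le\frac{(w_f-w_e)(\chi C-A)}{(C+w_f)(C+w_e)}\le\delta(e).$$
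BH applied to $\tilde p(e)-\delta(e)$ rejects $j$, so the $j$th coordinate can be lowered freely. It follows that $R^+(e)\ge R^-(f)$, and so
$$R(e)\ge b(e)\ge a(f).$$

*Step 3 (the output passes $r$).* Suppose that $k=R(e)<r$. Then $a(f)\le k<R(f)$, and $t_k<\tilde p_j(f)$ by the choice of $r$. So at least $k$ other units satisfy $\tilde p_\ell(f)\le t_k<\tilde p_j(f)$. Each of them has $\hat V_\ell<V_f$, because $\tilde p$ is monotone in the score. There are two cases.

- If $\hat V_\ell\le V_e$, then $\tilde p_\ell(e)\le\tilde p_j(e)\le t_k$.
- If $V_e<\hat V_\ell<V_f$, then
$$\tilde p_\ell(e)=\frac A{C+w_f}\le\frac{A+w_e}{C+w_e}=\tilde p_\ell(f)\le t_k.$$

Together with $j$, this gives $\tilde N(k)\ge k+1$ when the test point is $e$. That contradicts $\tilde N(R)=R$, and FDR control follows.

Finally, $p_j\le\tilde p_j$ and $\tilde N(R)=R$ give $\mathcal R_\theta\subseteq\mathcal R_{\rm BH}$. The false discovery proportion of $\mathcal R_{\rm BH}$ is therefore at most that of $\mathcal R_\theta$ plus $\mathrm{Loss}$. ∎

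**Proof of Theorem 7.** We may assume that $\nu$ is large, by increasing $C$.

The concave function $\psi(s)=qG(s)-s$ is positive on $(0,s^*)$ and negative on $(s^*,1]$, for some $s^*\in(0,q]$. Choose $\eta,\gamma>0$ such that $\psi$ has slope at most $-2\gamma$ on $[s^*-2\eta,1]$, and
$$s^*+2\eta<1,\qquad s^*-3\eta>\max\{s^*/2,\ \theta(s^*+3\eta)\}.$$
Put $u_j=F(\hat V_j)$, let $\hat G$ be their empirical distribution function, and let
$$\hat F(s)=W^{-1}\sum_{i\le n}w_i\mathbf 1\{F(V_i)\le s\}.$$
Almost surely, each of the vectors $p$, $\tilde p$ and $\tilde p-\delta$ is within $2B/n$ of $(\hat F(u_j))_j$ in every coordinate.

*Step 1 (a good event).* Fix a small $\epsilon>0$, depending only on $G,q,\theta$. Partition $[0,1]$ into equal cells of length $h\asymp\nu^{-1}\log\nu$, with a large implied constant. In particular, take $h\ge\max\{4B/n,q/m\}$.

The calibration weight in a cell has mean $n\bar wh$ and is a sum of independent terms in $[0,B]$. The total $W$ is the sum of these cell weights. Bernstein's inequality and a union bound show that, with probability at least $1-1/\nu$, every cell $I$ satisfies
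$$|\hat F(I)-h|\le\epsilon h,\qquad|\hat G(I)-G(I)|\le\epsilon\{h+G(I)\}.$$
Work on this event.

*Step 2 (a narrow crossing).* Put $y_i=\hat F(ih)$ and $\Delta_i=q\hat G(ih)-y_i$. Then $|y_i-ih|\le\epsilon$ and $|\Delta_i-\psi(ih)|\le3\epsilon$. For $ih\ge s^*-2\eta$,
$$\Delta_{i+1}-\Delta_i\le(-2\gamma+3\epsilon)h\le-\gamma h.$$
For small $\epsilon$, we also have $\Delta_i\ge4h$ when $ih\in[\theta s^*/4,s^*-\eta]$, and $\Delta_i<0$ when $ih\ge s^*+\eta$.

Let $i^*$ be the first index with $i^*h\ge s^*-\eta$ and $\Delta_{i^*}<0$. Put $y^*=y_{i^*}$, so that $|y^*-s^*|\le2\eta$. With $i_0=\lceil7/\gamma\rceil+1$,
$$\Delta_i\ge4h\quad\text{for }\theta s^*/(4h)\le i\le i^*-i_0,\qquad\Delta_i<-6h\quad\text{for }i\ge i^*+i_0.$$

*Step 3 (the counts).* We have $h/2\le y_{i+1}-y_i\le3h/2$. If $t_k\in[y_i,y_{i+1}]$, then for each of the three vectors the number of coordinates at most $t_k$ lies between $m\hat G((i-1)h)$ and $m\hat G((i+3)h)$. This number is at least $k$ if $\Delta_{i-1}\ge4h$. It is less than $k$ if $\Delta_{i+3}<-6h$.

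So there is a constant $C'$ such that, for all three vectors,

- every $k$ with $\theta s^*/2\le t_k\le y^*-C'h$ has count at least $k$;
- every $k$ with $t_k\ge y^*+C'h$ has count less than $k$.

All three BH cutoffs thus lie within $(C'+1)h$ of $y^*$. By the choice of $\eta$, for large $\nu$,
$$\theta s^*/2\le t_a\le t_b\le y^*-(C'+1)h.$$
The procedure therefore passes Steps 2 and 3 of its definition and returns $t_R\ge y^*-(C'+1)h$. Hence $\mathrm{Loss}\le4(C'+1)h/s^*$ on the good event, and $\mathrm{Loss}\le1$ off it. This proves the first bound. The second follows from Theorem 6. ∎
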